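\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\para}[1]{\par\medskip\noindent{\bf #1.}}

\title{\bf PAC Bounds without the Markov Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the sample-complexity of reinforcement
learning for an agent that has $S$ states and $A$ actions but acts in an arbitrary
history-dependent environment. On average over time, the agent must come within
$\epsilon$ of the best value that a Bellman inequality on its states can guarantee.
In a Markov decision process (MDP) this is the optimal value. The answer is
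\[
\frac{SA}{\epsilon^2(1-\gamma)^3}\cdot\min\Big\{S,\ \frac1{1-\gamma}\Big\}.
\]
The first factor is the rate for MDPs, so the second is the price of giving up the
Markov property. The same proofs settle the undiscounted problem. With bias span $D$
the optimal regret is the smaller of $S\sqrt{ADT}$ and $(SAD^2T^2)^{1/3}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Sample-complexity bounds for reinforcement learning usually assume that the states
seen by the agent form an MDP. In practice those states are summaries of the history,
and they are rarely Markov. This paper asks how much harder learning becomes when the
assumption is dropped altogether.

Lattimore and Hutter \cite{LH12} proved a lower bound of order
$SA/(\epsilon^2(1-\gamma)^3)$ for discounted MDPs, and matched it when each action has
two possible successors. For general MDPs they were left with two incomparable upper
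bounds,
\[
\tilde O\Big(\frac{S^2A}{\epsilon^2(1-\gamma)^3}\Big)
\qquad\text{and}\qquad
\tilde O\Big(\frac{SA}{\epsilon^2(1-\gamma)^4}\Big),
\]
the first their own and the second credited to Auer. For small $\epsilon$ both extra
factors have since been removed, for the number of mistakes \cite{ZZJ21} and for regret
\cite{HZG21,ZZC26}. Those analyses use the Markov property.

We allow any environment and any map from histories to states. The benchmark is any
function of the state that satisfies a Bellman inequality after every history.
Performance is measured by average loss \cite{SL08}, because no learner can bound its
number of mistakes in this generality (Section~\ref{sec:scope}). We prove that the
sample-complexity is
\begin{equation}\label{eq:disc}
\tilde\Theta\Big(\min\Big\{\frac{S^2A}{\epsilon^2(1-\gamma)^3},\
\frac{SA}{\epsilon^2(1-\gamma)^4}\Big\}\Big).
\end{equation}
So both of the older rates can be attained with no assumption on the dynamics, and no
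algorithm can then beat the better of them.

Equation \eqref{eq:disc} is a case of a result that also covers $\gamma=1$. If the
benchmark has span at most $D$ and the permitted loss per time-step is $\alpha$, the
sample-complexity is
\begin{equation}\label{eq:main}
\tilde\Theta\Big(\frac{SAD}{\alpha^2}
\min\Big\{S,\ \frac1{1-\gamma},\ \frac D\alpha\Big\}\Big).
\end{equation}
Taking $D=1/(1-\gamma)$ and $\alpha=\epsilon(1-\gamma)$ gives \eqref{eq:disc}. Taking
$\gamma=1$ and solving for $\alpha T$ gives the regret quoted in the abstract. The lower
bound requires $S$ to exceed a constant, and $1/(1-\gamma)$ and $1/\alpha$ to exceed a
multiple of $\log S$.

Related questions have been studied under several names. Lattimore, Hutter and Sunehag
\cite{LHS13} treat arbitrary environments from a known finite class, at a cost linear in
the size of the class. Hutter \cite{Hut16} showed that non-Markov aggregations can
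represent near-optimal behaviour, and Dong, Van Roy and Zhou \cite{DVZ22} analysed
optimistic Q-learning on such states. The closest work concerns learning against an
opponent whose actions are hidden. Tian et al.\ \cite{TWYS21} obtained regret of order
$T^{2/3}$ in episodic games (see also \cite{LLZR26}), and Cravic, Gast and Gaujal
\cite{CGG23} did so for average reward. Regret of order $\sqrt T$ was obtained for
episodic robust MDPs by Appel and Kosoy \cite{AK25}, and for episodic games by Liu et
al.\ \cite{LLRZ26}. We know of no earlier bounds for these problems that match in all
parameters. Equation \eqref{eq:main} shows that each of the exponents $2/3$ and $1/2$ is
correct in its own range, and that $\sqrt T$ regret in the undiscounted problem must
cost a full factor of $S$.

\section{Notation}

\para{General} We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and
$\spn(v)=\max v-\min v$. The indicator function is $\ind{\cdot}$. Throughout,
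$\gamma\in[1/2,1]$ and $H=1/(1-\gamma)\in[2,\infty]$. The span bound $D$ is finite with
$1\le D\le H$, and $\alpha,\delta\in(0,1/2]$. The learner knows $S,A,\gamma,D,\alpha$
and $\delta$.

\para{Environments} After a history $h_t$ the learner chooses $a_t\in[A]$. The
environment then draws a reward $r_t\in[0,1]$ and an observation from a discrete
distribution that may depend on $(h_t,a_t)$ in any way. We consider only histories that
have positive probability under some choice of actions. The \emph{state} is
$s_t=\phi(h_t)\in[S]$, where $\phi$ is an arbitrary map. We abbreviate
$\E[\,\cdot\mid h_t,a_t]$ to $\E_t$.

\begin{definition}[Certificate]
A \emph{certificate} consists of $g\in\R$, $v:[S]\to\R$ with $\spn(v)\le D$, and
$\pi:[S]\to[A]$, such that after every history
\begin{equation}\label{eq:cert}
\E\big[r_t+\gamma v(s_{t+1})\mid h_t,\ a_t=\pi(s_t)\big]\ \ge\ g+v(s_t).
\end{equation}
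The regret against it is $R_T=\sum_{t\le T}\big(g+(1-\gamma)v(s_t)-r_t\big)$.
\end{definition}

\begin{definition}[Sample-complexity]
A learner has sample-complexity $N$ if, for every environment, state map and
certificate, with probability at least $1-\delta$ we have $R_T\le\alpha T$ for all
$T\ge N$.
\end{definition}

When $\gamma=1$, the number $g$ is an average reward that $\pi$ guarantees. When
$\gamma<1$, the function $V=v+Hg$ is a discounted value that $\pi$ guarantees. Summing
geometric series gives
\[
\Big|\sum_{t\le T}\Big(V(s_t)-\sum_{i\ge0}\gamma^ir_{t+i}\Big)-HR_T\Big|\le H^2 .
\]
So $R_T\le\epsilon T/H$ says that the average loss is at most $\epsilon+H^2/T$. In a
discounted MDP, $(0,V^*,\pi^*)$ is a certificate with $D=H$.

\section{Estimation}

There is no transition matrix to estimate, since the successors of a state today need
not resemble its successors tomorrow. What can still be done is to test a claim. Let
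$H<\infty$, and call $c:[S]\to[0,H]$ a \emph{target} if $\spn(c)\le D$. If the temporal
differences of a target are non-negative on average, then the learner earns what the
target promises. If they are negative at some state, that is evidence against every
certificate whose temporal differences there are no larger.

A temporal difference can be of order $D$, so a Hoeffding test would need $D^2/\alpha^2$
samples where we can afford $D/\alpha^2$. The remedy in \cite{LH12} is Bernstein's
inequality together with Sobel's bound on the total variance \cite{Sob82}. We build both
into one statistic. Given a target $c$ and $0<\eta\le1/(2D)$, put
\[
x=c-\min c,\qquad \Psi=\gamma x+\eta x^2 .
\]
For a transition $(s,r,s')$ define
\[
d=r+\gamma c(s')-c(s),\qquad w=1+2\eta x(s)\in[1,2],\qquad z=wd+\eta d^2 .
\]
We call $z$ the \emph{score} of the transition under $(c,\eta)$. The term $\eta d^2$ is
the Bernstein correction. The weight $w$ makes that correction telescope along every
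trajectory.

\begin{lemma}\label{lem:score}
The score has the following properties.
\begin{enumerate}
\item[(a)] $z\ge-4D$.
\item[(b)] $(1-\gamma)c(s)-r\le -z+3\eta D+\Psi(s')-\Psi(s)$.
\item[(c)] For fixed $s$ and any distribution of $(r,s')$, we have
$\E e^{-\eta z/4}\le e^{-\eta w\,\E d/4}$.
\end{enumerate}
\end{lemma}

This lemma and the next two are proved in Appendix~\ref{app:tech}. The only
concentration result used for the upper bounds is Ville's inequality: a non-negative
supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

\section{Two Learning Algorithms}\label{sec:alg}

Both algorithms have a resolution $u\in(0,1/8]$. If $H>D/u$, they replace the discount
rate by $1-u/D$. In this section and the next, except in the statements of
Theorems~\ref{thm:one} and~\ref{thm:two}, $\gamma$ and $H$ denote the values after this
replacement. Thus $D\le H\le D/u$.

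Let $\beta=D/\lceil D/u\rceil\in[u/2,u]$. Let $F$ be the set of \emph{hypotheses}
$f=(V_f,\pi_f)$, where $V_f$ is a target whose values are multiples of $\beta$ and
$\pi_f:[S]\to[A]$. Then $|F|\le(3AH/u)^S$.

\begin{lemma}\label{lem:normal}
For every certificate of the original problem there is $f^*=(V,\pi)\in F$ such that
\begin{equation}\label{eq:valid}
\E_t[r_t+\gamma V(s_{t+1})]\ge V(s_t)\qquad\text{whenever }a_t=\pi(s_t),
\end{equation}
and $R_T\le R^*_T+3uT$, where $R^*_T=\sum_{t\le T}(V(s_t)/H-r_t)$.
\end{lemma}

\para{Algorithm 1} This is a version of delayed Q-learning \cite{SLWLL06} in which a
sequential test replaces the fixed batch. Let
\[
\eta=u/D,\qquad L=\log\frac{3SH}{u\delta},\qquad \Theta=4L/\eta .
\]
Each state/action pair stores numbers $Q$, $Z$, $n$ and $q$. Initially $Q=H$ and
$Z=n=0$. At time $t$:
\begin{enumerate}
\item Put $U(s)=\max_aQ(s,a)$ and $c_t=\min\{U,\ D+\min U\}$. Play an action $a_t$
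maximising $Q(s_t,\cdot)$. The remaining steps concern the pair $(s_t,a_t)$.
\item If $n=0$, a new \emph{run} of the pair begins. Set $q=c_t(s_t)$.
\item Let $z_t$ be the score of the observed transition under $(c_t,\eta)$. Add $1$ to
$n$ and $z_t+2u$ to $Z$.
\item If $Z\le-2\Theta$, the run ends. Set $Q=\big(q-u-\Theta/(2n)\big)_+$, and then
$Z=n=0$.
\end{enumerate}

\para{Balanced targets} Algorithm 1 stays above every plausible hypothesis, and so may
have to descend in many small steps. The second algorithm places its target among the
hypotheses, in such a way that a failure at any one state counts against a fixed share
of them. The geometry is that of the balanced points used by Chen, Li and Yannakakis
\cite{CLY24} to find fixed points of $\ell_\infty$-contractions with few queries.
Aggregating evidence against a finite set of candidates also features in
\cite{AK25,LLRZ26}.

\begin{lemma}\label{lem:balance}
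Let $\nu$ be a distribution on $F$ and let $\rho\in(0,1)$. There are a target $c$ and
numbers $\theta_f(s)\ge0$ with $\sum_s\theta_f(s)\le1$ for each $f$, such that, with
$m_f=\max_s(V_f(s)-c(s))_+$:
\begin{enumerate}
\item[(a)] $\E_{f\sim\nu}\theta_f(s)=\rho/S$ for every $s$;
\item[(b)] if $\theta_f(s)>0$ then $V_f(s)-c(s)=m_f$;
\item[(c)] $\nu\{f:m_f>0\}\le\rho$.
\end{enumerate}
\end{lemma}

A single balanced target would overlook hypotheses that have little weight but promise
much more. We therefore use one target for each dyadic value of $\rho$.

\para{Algorithm 2} Let
\[
J=\Big\lfloor\log_2\frac1{8u}\Big\rfloor,\qquad \eta_j=\frac{2^ju}{D},\qquad
p=\frac1{32SA(J+1)},\qquad b=\frac{pu}{4D}.
\]
Note that $8u\le2^{-J}<16u$, and that $\eta_j\le1/(8D)$ for $j\le J$. Start with
weights $W(f)=1$ on $F$, and repeat the following \emph{episode}.
\begin{enumerate}
\item Let $\nu$ be proportional to $W$. For $j=0,\dots,J$ apply Lemma~\ref{lem:balance}
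with $\rho=2^{-j-1}$, obtaining $c_j$ and $\theta^j$. Put $x_j=c_j-\min c_j$ and
\[
\Phi_j=\gamma c_j+\eta_jx_j^2-4\cdot2^juH .
\]
\item For each state $s$ choose $j(s)$ maximising $\Phi_j(s)$, and put
\[
\lambda(s)=c_{j(s)}(s)/H-3\cdot2^{j(s)}u,\qquad
y_f(s)=\big(V_f(s)/H-\lambda(s)\big)_+ .
\]
\item Choose $a(s)$ maximising $\E_\nu\big[\theta^{j(s)}_f(s)\ind{\pi_f(s)=a}\big]$.
Define the \emph{stake} $\vartheta_f(s)$ to be $\theta^{j(s)}_f(s)\ind{\pi_f(s)=a(s)}$
times a constant depending on $s$, chosen so that $\E_\nu\vartheta_f(s)=p2^{-j(s)}$.
\item Set $X(s)=0$ for all $s$. At each time play $a(s_t)$, compute the score $z_t$
under $(c_{j(s_t)},\eta_{j(s_t)})$, and add $\eta_{j(s_t)}z_t/4$ to $X(s_t)$. Stop
after $\lceil D/u\rceil$ steps, or as soon as some $X(s)\le-1/2$. In the second case
the episode is \emph{interrupted}.
\item Put $\xi(s)=1-e^{-X(s)}$, $B_f=\sum_s\vartheta_f(s)\xi(s)$ and
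$Y_f=\sum_ty_f(s_t)$, where the last sum is over the episode. Multiply $W(f)$ by
$(1+2bY_f)/(1-B_f)$.
\end{enumerate}
The maximum in step 3 is at least $2^{-j(s)-1}/(SA)$, so the constant there is at most
$1/(16(J+1))$. By Lemma~\ref{lem:score}(a), one time-step lowers $X(s)$ by at most
$1/8$, so $X(s)\ge-5/8$. Consequently
\begin{equation}\label{eq:small}
\sum_s\vartheta_f(s)\le\frac1{16},\qquad |\xi(s)|\le1,\qquad |B_f|\le\frac1{16}.
\end{equation}
In particular the weights stay positive.

\section{Upper PAC Bounds}

The two theorems below together give the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:one}
With $u=\alpha/16$, Algorithm 1 has sample-complexity
\[
O\Big(\frac{SAD}{\alpha^2}\min\Big\{H,\frac D\alpha\Big\}
\log^2\frac{SD}{\alpha\delta}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:two}
With $u=\alpha/(C\log(1/\alpha))$ for a large enough universal constant $C$,
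Algorithm 2 has sample-complexity
\[
O\Big(\frac{SAD}{\alpha^2}\Big(S\log\frac{AD}\alpha+\log\frac1\delta\Big)
\log^2\frac1\alpha\Big).
\]
\end{theorem}

\para{Proof overview}
\begin{enumerate}
\item Lemma~\ref{lem:score}(b) bounds the regret by minus the total score, corrected by
the difference between $V$ and the target.
\item In Algorithm 1 each run costs $O(\Theta)$. A long run pays for itself, because
the target was above $V$ throughout. A short run closes a fraction of order $1/H$ of
the distance to $V$.
\item In Algorithm 2 negative scores reduce the total weight, while any excess of $V$
over the target raises the weight of $f^*$. Regret therefore increases $\log\nu(f^*)$,
which starts at $-\log|F|$ and cannot exceed $0$.
\end{enumerate}

\para{Analysis} Fix $f^*=(V,\pi)$ as in Lemma~\ref{lem:normal}. The theorems rest on
two lemmas.

\begin{lemma}\label{lem:one}
With probability at least $1-\delta$, Algorithm 1 satisfies
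$R^*_T\le5uT+112\,SADHL^2/u$ for all $T$.
\end{lemma}

\begin{lemma}\label{lem:two}
With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T$,
\[
R^*_T\le25(J+3)uT+\frac1b\log\frac{|F|}{\delta}+\frac{2D}u .
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:two}]
Add the $3uT$ from Lemma~\ref{lem:normal}. For Algorithm 1 the coefficient of $T$
becomes $8u=\alpha/2$. For Algorithm 2 it is at most $26u\log_2(1/u)$, which is at most
$\alpha/2$ when $C$ is large. In each case $R_T\le\alpha T$ as soon as $T$ is at least
$2/\alpha$ times the remaining terms. Now substitute $1/b=128SAD(J+1)/u$ and
$\log|F|\le S\log(3AH/u)$, and recall that the algorithms use the smaller of the true
horizon and $D/u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
At the start of a run $q\le Q$. So the end of a run lowers $Q$ by at least $u$ or sets
it to $0$, and the $c_t$ form a non-increasing sequence of targets. If a pair with
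$Q=0$ is played, then $c_t(s_t)=0$ and $z_t\ge0$, so its run never ends. Hence each
pair has at most $3H/u$ runs.

\emph{Optimism.} Fix $s$ and $i$, and consider the time-steps in the $i$th run of
$(s,\pi(s))$. By Lemma~\ref{lem:score}(c), the process
$\exp(-\frac\eta4\sum(z_t-w_t\E_td_t))$, summed over those time-steps, is a
supermartingale. Apply Ville's inequality and take a union bound over $s$ and $i$. With
probability at least $1-\delta$, every initial segment of every such run satisfies
\[
\sum z_t\ge\sum w_t\E_td_t-\Theta .
\]
On this event we show by induction that $Q(s,\pi(s))\ge V(s)$ for all $s$ at all times.
Because $\spn(V)\le D$, this implies $c_t\ge V$.

Suppose the claim holds up to the end of a run of $(s,\pi(s))$ of length $n$. During
the run, \eqref{eq:valid} gives $\E_td_t\ge V(s)-c_t(s)\ge V(s)-q$. The right-hand side
is not positive, so $w_t\E_td_t\ge-2(q-V(s))$. Therefore
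\[
-2\Theta\ \ge\ Z\ \ge\ -2n(q-V(s))-\Theta+2un .
\]
This rearranges to $q-u-\Theta/(2n)\ge V(s)$, which completes the induction.

\emph{Regret.} Let $e_t=c_t(s_t)-V(s_t)\ge0$, and let $\Psi_t$ be the function $\Psi$
of $(c_t,\eta)$. The map $x\mapsto\gamma x+\eta x^2$ is increasing and $2$-Lipschitz on
$[0,D]$, and $\min c_t$ is non-increasing. Hence $\Psi_t-\Psi_{t+1}\le2(c_t-c_{t+1})$,
and
\[
\sum_{t\le T}\big(\Psi_t(s_{t+1})-\Psi_t(s_t)\big)\le2D+2SH\le4SH .
\]
Every run, finished or not, has $-Z\le2\Theta+4D\le3\Theta$. Summing
Lemma~\ref{lem:score}(b) now gives
\begin{equation}\label{eq:runs}
R^*_T\le5uT+4SH+3\Theta\cdot\#\{\text{runs begun by time }T\}-\frac1H\sum_{t\le T}e_t .
\end{equation}

\emph{Counting runs.} Fix a pair $(s,a)$ that has begun $k$ runs by time $T$. Let $n_i$
be the length of run $i$, and let $\bar e_i\in[0,H]$ be its value of $q-V(s)$. For
$i\le k-2$, run $i+1$ ended, so $Q$ was positive after run $i$. Thus
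\[
\bar e_i\ge \bar e_{i+1}+u+\Theta/(2n_i).
\]
Throughout run $i$ we have $e_t\ge\bar e_{i+1}$. If $n_i\bar e_{i+1}\ge3\Theta H$, the
time-steps of this run cancel its own $3\Theta$ in \eqref{eq:runs}. Otherwise
$\bar e_i\ge u+(1+\frac1{6H})\bar e_{i+1}$, which can happen for at most
$1+7H\log(H/u)$ values of $i$. Counting the last two runs as well, at most $9HL$ runs
of the pair are not cancelled. So $R^*_T\le5uT+4SH+27\,SAHL\Theta$, and
$\Theta=4LD/u$ gives the lemma.
\end{proof}

For Lemma~\ref{lem:two} we first show that a typical hypothesis promises little more
than $\lambda$.

\begin{lemma}\label{lem:tail}
In every episode and for every $s$, we have $y_f(s)\le2$ for all $f$, and
$\E_\nu y_f(s)\le8(J+3)u$.
\end{lemma}

\begin{proof}
Let $j=j(s)$ and $0\le i\le J$. Since $\eta_jx_j^2\le2^juH$,
\[
\gamma c_j(s)-3\cdot2^juH\ \ge\ \Phi_j(s)\ \ge\ \Phi_i(s)\ \ge\
\gamma c_i(s)-4\cdot2^iuH .
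\]
Divide by $\gamma H$ and use $1/2\le\gamma\le1$ to get
$\lambda(s)\ge c_i(s)/H-8\cdot2^iu$. The case $i=0$ gives $y_f(s)\le1+8u\le2$. By
Lemma~\ref{lem:balance}(c), $\nu\{y_f(s)>8\cdot2^iu\}\le2^{-i-1}$. Therefore
\[
\E_\nu y_f(s)\le8u+\sum_{i=0}^{J-1}8\cdot2^{i+1}u\cdot2^{-i-1}+2\cdot2^{-J-1}
\le8(J+3)u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Consider one episode. Let $n$ be its length, $R$ its contribution to $R^*$, $Z$ the sum
of its scores, and $I$ the indicator that it is interrupted.

\emph{Regret of the episode.} The function $\Phi_j$ differs by a constant from the
function $\Psi$ of $(c_j,\eta_j)$, so its span is at most $3D/2$. The same is then true
of $\Phi=\max_j\Phi_j$. Since $\Phi_{j(s_t)}(s_t)=\Phi(s_t)$,
Lemma~\ref{lem:score}(b) gives
\[
\lambda(s_t)-r_t\le-z_t+\Phi(s_{t+1})-\Phi(s_t).
\]
Also $V(s_t)/H\le\lambda(s_t)+y_{f^*}(s_t)$, and $D\le un$ if $I=0$. Hence
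\begin{equation}\label{eq:episode}
R\le Y_{f^*}-Z+\tfrac32DI+\tfrac32un .
\end{equation}

\emph{The total weight.} By \eqref{eq:small} and the Cauchy--Schwarz inequality,
$B_f^2\le\frac1{16}\sum_s\vartheta_f(s)\xi(s)^2$. Since $|\xi|\le1$, we have
$X=-\log(1-\xi)\ge\xi+\xi^2/4$. Therefore
\[
\frac1{1-B_f}\le1+B_f+2B_f^2
\le1+\sum_s\vartheta_f(s)\Big(X(s)-\frac{\xi(s)^2}8\Big).
\]
We now average over $f\sim\nu$. The choice of stakes makes the levels cancel:
\[
\sum_sp2^{-j(s)}X(s)=bZ .
\]
In an interrupted episode some state has $\xi(s)^2\ge(e^{1/2}-1)^2\ge2/5$. For that
state $p2^{-j(s)}\xi(s)^2/8\ge2pu/5\ge\frac32bD$. Finally,
$2bY_f/(1-B_f)\le3bY_f$, and $\E_\nu Y_f\le8(J+3)un$ by Lemma~\ref{lem:tail}. So the
logarithm of the total weight increases by at most
\[
b\big(Z-\tfrac32DI+24(J+3)un\big)\ \le\ b\big(Y_{f^*}-R+25(J+3)un\big),
\]
where the inequality uses \eqref{eq:episode}.

\emph{The weight of $f^*$.} We have $Y_{f^*}\le2\lceil D/u\rceil\le4D/u$, so
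$2bY_{f^*}\le1$ and $\log(1+2bY_{f^*})\ge bY_{f^*}$. Subtracting the previous bound,
$\log\nu(f^*)$ increases over the episode by at least
\begin{equation}\label{eq:increase}
b\big(R-25(J+3)un\big)-\log(1-B_{f^*}).
\end{equation}

Suppose that $\vartheta_{f^*}(s)>0$, and write $c=c_{j(s)}$. Then $a(s)=\pi(s)$. By
Lemma~\ref{lem:balance}(b) there is $m\ge0$ with $c(s)=V(s)-m$ and $c\ge V-m$
everywhere. So on each visit to $s$, \eqref{eq:valid} gives
$\E_td_t\ge(1-\gamma)m\ge0$. By Lemma~\ref{lem:score}(c) and optional stopping,
$\E e^{-X(s)}\le1$ given the history before the episode. The stakes are determined by
that history, so $1-B_{f^*}$ also has conditional expectation at most $1$.

By Ville's inequality, with probability at least $1-\delta$ the product of the factors
$1-B_{f^*}$ over completed episodes never exceeds $1/\delta$. Sum \eqref{eq:increase}
over the episodes completed by time $T$. The total increase in $\log\nu(f^*)$ is at
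most $\log|F|$, so their regret is at most $25(J+3)uT+b^{-1}\log(|F|/\delta)$. An
unfinished episode adds at most $2D/u$.
\end{proof}

\section{Scope of the Guarantee}\label{sec:scope}

\para{Competing with the optimal policy} Let $\gamma<1$, and let $V^*(h)$ and
$Q^*(h,a)$ be the optimal values over all history-dependent policies. Suppose there are
$v:[S]\to[0,H]$ and $\pi$ such that, for every history,
\[
|V^*(h)-v(\phi(h))|\le\zeta,\qquad Q^*(h,\pi(\phi(h)))\ge V^*(h)-\zeta .
\]
These are conditions of the kind studied in \cite{Hut16}. Substituting into the Bellman
equation shows that $(-3\zeta,v,\pi)$ is a certificate with $D=H$, and its value is at
least $V^*-4\zeta H$. So after the number of time-steps in \eqref{eq:disc}, the average
loss against $V^*$ itself is $O(\epsilon+\zeta H)$.

\para{Why not count mistakes} The criterion in \cite{LH12} counts the time-steps at
which the learner's value is more than $\epsilon$ below the benchmark. Here that count
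must grow linearly. Take one state, $\gamma=1/2$ and $\epsilon<1/8$. Action 1 pays
$1/2$, and action 2 pays a bit $\omega_t$. In one environment the bits are independent
with mean $3/4$, and the benchmark is $3/2$. In the other they are a fixed sequence,
drawn in advance from the same law, and the benchmark is $1$.

The learner's history has the same distribution in both. If it plays action 1 with
probability at least $1/2$ at time $t$, it loses at least $1/8$ in the first
environment. Otherwise its value in the second is at most $7/8$ whenever
$\omega_t=\omega_{t+1}=\omega_{t+2}=0$, which has probability $1/64$.

\para{What is not proved} The lower bound below uses states at which the environment
is, for a time, more generous than the certificate requires. It does not show that the
extra factor is needed when $Q^*$ is exactly a function of the state and action. Also,
our certificates use deterministic policies. The upper bounds therefore cover
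opponents who see the learner's action, but not the mixed security value of a
simultaneous-move game, which is the benchmark in \cite{TWYS21,CGG23,LLRZ26}.

\section{Lower PAC Bound}

\begin{theorem}\label{thm:lower}
There are universal constants $S_0,c_1,c_2>0$ with the following property. Suppose
$S\ge S_0$, $A\ge2$, $H\ge4\log_2S$ and $\alpha\le c_1/\log S$. Then there is a time
\[
T\ \ge\ \frac{c_2\,SAD}{\alpha^2\log^2S}\min\Big\{S,\ H,\ \frac D\alpha\Big\}
\]
such that every learner, possibly randomised, has $R_T>\alpha T$ with probability at
least $5/8$ for some environment and certificate. The observations in this environment
are the states themselves.
\end{theorem}

We give the construction here and the proof in Appendix~\ref{app:lower}.

\para{Counter example} Choose $k$ with $S/8<2^k\le S/4$, and define
\[
\mu=256\alpha,\qquad \Delta=2\mu(k+1),\qquad
K=\Big\lfloor\min\Big\{\frac S{2(k+3)},\frac H{2(k+1)},\frac D{2\Delta}\Big\}
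\Big\rfloor-1,
\]
\[
M=\frac1{4(1-\gamma+\gamma/D)},\qquad \kappa=\frac{\Delta D}M,\qquad
n=\Big\lfloor\frac{2^kAD}{2048\kappa^2}\Big\rfloor .
\]
Put $g=\frac12+\mu$, and $\ell_j=(K+1-j)\Delta$ for $1\le j\le K+1$.

The environment is a binary tree of depth $k$. Each node carries a \emph{name}, and the
state is the name of the current node. Play starts at the root and proceeds in $K$
rounds. Round $j$ has two further states $\oplus_j$ and $\ominus_j$, and a hidden
\emph{good pair} consisting of a leaf and an action. The rules in round $j$ are as
follows.
\begin{enumerate}
\item At an internal node the reward is $1/2$. Action 1 leads left and the other
actions lead right.
\item At a leaf the reward is $1/2$. The next state is $\oplus_j$ with probability
$(1+\kappa')/(2D)$, $\ominus_j$ with probability $(1-\kappa')/(2D)$, and otherwise the
root. Here $\kappa'=\kappa$ if the good pair was played, and $\kappa'=0$ if not.
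\item The reward is $g+(1-\gamma)\ell_j+\frac14$ in $\oplus_j$ and
$g+(1-\gamma)\ell_j-\frac14$ in $\ominus_j$. These states return to the root with
probability $1/D$ and otherwise stay where they are.
\item A trip from the root back to the root is a \emph{pass}. After $n$ passes there is
a closing step at the root, in which every action pays $1$. All nodes on the path from
the root to the good leaf then receive new names, and the next state is the renamed
root.
\end{enumerate}
After round $K$ the root is absorbing and pays $g$. At most $2^{k+1}+K(k+3)\le S$
states are used.

\para{Intuition} Each round is a bandit problem with $2^kA$ arms. The sticky states
$\oplus$ and $\ominus$ are borrowed from \cite{LH12}. They make each arm cost about
$D/\alpha^2$ samples, up to logarithms. In an MDP this price would be paid once. Here
the same states pose a new problem in every round, and yet one certificate must be
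valid throughout.

Two devices make this possible. First, the root of each round is worth $\Delta$ less
than the previous root. A leaf that will be good later can therefore look ordinary now,
because it returns to a more valuable root. Second, a leaf that has been good is
retired, at a cost of only $k+1$ new names. This is path copying from persistent data
structures \cite{ST86}. The three terms in $K$ record when the names run out, when
discounting erodes the levels, and when the levels exceed the span.

\section{Conclusion}

\para{Summary} Without the Markov property, the sample-complexity of reinforcement
learning is given by \eqref{eq:main}. In the discounted problem, a learner must give up
a factor of $S$ or a factor of $1/(1-\gamma)$ relative to MDPs, and it need give up
only the smaller. In the undiscounted problem the choice is between regret of order
$S\sqrt T$ and regret of order $S^{1/3}T^{2/3}$.

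\para{Running time} Algorithm 1 uses $O(SA)$ memory and $O(S+A)$ arithmetic operations
per time-step. Algorithm 2 keeps a weight for each hypothesis, so it takes time
exponential in $S$. We do not know whether its bound can be attained in polynomial
time.

\appendix

\section{Proof of Lower PAC Bound}\label{app:lower}

Choose $c_1$ small enough that $\Delta\le1/16$. Since $D\le H$ we have
$D/8\le M\le D/4$, and so $\kappa\le8\Delta\le1/2$. For large $S_0$, each of the three
terms defining $K$ is at least $2$, so $K$ is at least a third of their minimum.
Moreover
\begin{equation}\label{eq:facts}
(1-\gamma)(K+1)\Delta\le\mu,\qquad (K+1)\Delta\le\frac D2,\qquad
n\ge\frac{2^kAD}{2^{18}\Delta^2}.
\end{equation}
In particular all rewards lie in $[0,1]$.

Fix the good pairs. For a name $\sigma$, let $j(\sigma)$ be the round at whose end it
is replaced, or $K+1$ if it is never replaced. Define
\[
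v(\sigma)=\ell_{j(\sigma)}+2\mu\cdot\operatorname{depth}(\sigma),\qquad
v(\oplus_j)=\ell_j+M,\qquad v(\ominus_j)=\ell_j-M,
\]
and put $v=0$ on unused states. If $j(\sigma)\le K$, let $\pi(\sigma)$ move towards the
good leaf of round $j(\sigma)$, or play that round's good action if $\sigma$ names a
leaf. Elsewhere $\pi$ is arbitrary.

\begin{lemma}
The triple $(g,v,\pi)$ is a certificate.
\end{lemma}

\begin{proof}
By \eqref{eq:facts} the values of $v$ lie in $[-D/4,3D/4]$. It remains to check
\eqref{eq:cert}.

Suppose that $\sigma$ is visited during a pass of round $i$, so $i\le j(\sigma)$, and
that $\pi(\sigma)$ is played. We claim that $\E_tv(s_{t+1})\ge v(\sigma)+2\mu$.
\begin{itemize}
\item At an internal node, the current name $\sigma'$ of the chosen child satisfies
$j(\sigma')\le j(\sigma)$. This is trivial if $j(\sigma)=K+1$. Otherwise it holds
because the child lies on the good path of round $j(\sigma)$. The depth increases by
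one, which gives the claim.
\item At a leaf, $\E_tv(s_{t+1})=\ell_i+\kappa'M/D$. If $i=j(\sigma)$, the good pair is
played and this equals $\ell_{j(\sigma)}+\Delta$. If $i<j(\sigma)$, then already
$\ell_i\ge\ell_{j(\sigma)}+\Delta$. The claim follows because $\Delta=2\mu(k+1)$.
\end{itemize}
Now $0\le v(\sigma)+2\mu\le(K+1)\Delta$. So \eqref{eq:facts} gives
$\frac12+\gamma\E_tv(s_{t+1})\ge\frac12+v(\sigma)+\mu=g+v(\sigma)$.

In $\oplus_j$ and $\ominus_j$, \eqref{eq:cert} holds with equality because
$\frac14+\gamma(1-1/D)M=M$. The root is renamed after every round, so its value in
round $i$ is $\ell_i$. The closing step therefore satisfies
\[
1+\gamma\ell_{i+1}\ge1+\ell_i-\Delta-\mu\ge g+\ell_i .
\]
The final absorbing state has $v=0$ and reward $g$.
\end{proof}

From now on the good pairs are independent, and uniform on the $2^kA$ possibilities.

\begin{lemma}\label{lem:bandit}
In each round, the expected number of passes in which the good pair is played is at
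most $n/32$.
\end{lemma}

\begin{proof}
This is the bandit argument of \cite{ACFS02}. Condition on the history before the
round, which is independent of the round's good pair. Let $P_e$ be the law of the $n$
passes when the good pair is $e$, and let $P_0$ be their law when $\kappa'=0$ for every
pair. Let $N_e$ count the plays of $e$. The chain rule gives
\[
\mathrm{KL}(P_0\|P_e)=-\frac{\log(1-\kappa^2)}{2D}\,\E_{P_0}N_e
\le\frac{\kappa^2}D\,\E_{P_0}N_e .
\]
By Pinsker's inequality,
$\E_{P_e}N_e\le\E_{P_0}N_e+n\sqrt{\kappa^2\E_{P_0}N_e/(2D)}$. Average over $e$, using
$\sum_eN_e=n$ and Jensen's inequality. For $2^kA\ge64$ the result is at most
\[
n\Big(\frac1{2^kA}+\sqrt{\frac{\kappa^2n}{2^{k+1}AD}}\Big)\le\frac n{32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider the summand $g+(1-\gamma)v(s_t)-r_t$ of the regret. It is at least $\mu$ at a
tree node during a pass. It equals $-\gamma M/D$ in $\oplus_j$ and $\gamma M/D$ in
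$\ominus_j$. It is at least $-1$ at a closing step, and it is $0$ after round $K$.

For $i\le Kn$, let $\chi_i$ be $(k+1)\mu=\Delta/2$ plus the regret incurred in
$\oplus$ or $\ominus$ during the $i$th pass. A pass enters one of these states with
probability $1/D$. It then stays for a geometric time with mean $D$ and second moment
at most $2D^2$. Let $G_i$ indicate that the good pair is played in pass $i$.
Conditionally on everything up to the action at the leaf,
\[
\E\chi_i=\frac\Delta2-\gamma\Delta G_i\ge\Delta\Big(\frac12-G_i\Big),\qquad
\operatorname{Var}\chi_i\le\frac1D\cdot\frac1{16}\cdot2D^2=\frac D8 .
\]
Put $T=16Kn(k+1)$. Each of the following three events fails with probability at most
$1/8$.
\begin{enumerate}
\item $\sum_iG_i\le Kn/4$. This follows from Lemma~\ref{lem:bandit} and Markov's
inequality.
\item The sum $\sum_i\chi_i$ is within $Kn\Delta/8$ of the sum of the conditional
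means. By Chebyshev's inequality for martingales and \eqref{eq:facts}, the failure
probability is at most $8D/(Kn\Delta^2)\le2^{21}/(2^kA)$, which is below $1/8$ for
large $S_0$.
\item Round $K$ is over by time $T$. Its expected finishing time is
$Kn(k+2)+K\le T/8$, so Markov's inequality applies.
\end{enumerate}
For large $S_0$ we also have $n\Delta\ge16$. So with probability at least $5/8$,
\[
R_T\ \ge\ \sum_i\chi_i-K\ \ge\
Kn\Delta\Big(\frac12-\frac14-\frac18-\frac1{16}\Big)=\frac{Kn\Delta}{16}=2\alpha T .
\]
This probability is an average over the good pairs, so some fixed choice of them
achieves it. Finally, $K=\Omega(\min\{S,H,D/\alpha\}/\log S)$, and \eqref{eq:facts}
gives $n(k+1)=\Omega(SAD/(\alpha^2\log S))$. Multiplying these gives the bound on $T$.
\end{proof}

\section{Technical Results}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $\tau=r-(1-\gamma)c(s')\in[-1,1]$. Then $x(s)+d=x(s')+\tau$, so
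$|d|\le D+1\le2D$. This gives (a).

For (b), let $\psi(y)=y+\eta y^2$. Then
\[
z=\psi(x(s)+d)-\psi(x(s))\le\psi(x(s'))-\psi(x(s))+\tau+3\eta D .
\]
Substitute $\tau=r-(1-\gamma)c(s)-(1-\gamma)(x(s')-x(s))$, and note that
$\Psi=\psi(x)-(1-\gamma)x$.

For (c), let $y=\eta wd/4$. Then $|y|\le1/2$ and $\eta z/4\ge y+y^2$, so
$e^{-\eta z/4}\le1-y$. Take expectations and use $1-\E y\le e^{-\E y}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Write $\gamma_0$ for the original discount rate. Values of $v$ at states that never
occur are irrelevant, so we may assume that $v$ attains its maximum at a state that
occurs. Adding a constant $a$ to $v$ and subtracting $(1-\gamma_0)a$ from $g$ changes
neither \eqref{eq:cert} nor $R_T$. So we may also assume that $0\le v\le D$.

Put $g'=g-(\gamma_0-\gamma)D\ge g-u$ and $V_0=v+Hg'$. Then $V_0$ satisfies
\eqref{eq:valid}, and
\[
V_0/H\ge g+(1-\gamma_0)v-u .
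\]
Applying \eqref{eq:valid} at a maximiser of $V_0$ shows that $V_0\le H$.

Next let $V_1=\beta\lfloor V_0/\beta-H\rfloor$, which lies between $V_0-(H+1)\beta$ and
$V_0-H\beta$. It satisfies \eqref{eq:valid} because $\gamma(H+1)\le H$. Its span is at
most $D$ because $D/\beta$ is an integer. Rewards are non-negative, so $V=(V_1)_+$ also
satisfies \eqref{eq:valid}. Now $(V,\pi)\in F$ and $V/H\ge V_0/H-2u$, which proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Regard $m_f$ as a function of $c\in\R^S$, and consider the convex function
\[
G(c)=\E_{f\sim\nu}m_f(c)+\frac\rho S\sum_sc(s).
\]
Since $V_f\ge0$,
\[
G(c)\ge(1-\rho)\max_s(-c(s))_++\frac\rho S\sum_sc(s)_+ .
\]
So $G$ has a minimiser $c$.

The function $m_f$ is a maximum of affine functions. Each of its subgradients therefore
has the form $-\theta_f$, where $\theta_f\ge0$ is supported on the states with
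$V_f(s)-c(s)=m_f$. Moreover $\sum_s\theta_f(s)\le1$, with equality if $m_f>0$. The
condition $0\in\partial G(c)$ supplies such vectors satisfying (a) and (b). Summing (a)
over $s$ gives (c).

It remains to show that $c$ is a target. For each $s$, part (a) gives some $f$ with
$\theta_f(s)>0$. By (b), $c(s)\le V_f(s)\le H$ and
$c(s)-c(s')\le V_f(s)-V_f(s')\le D$ for all $s'$. By (c), some $f$ has $m_f=0$, and so
$c\ge V_f\ge0$.
\end{proof}

\end{document}
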